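\documentclass{article}
\usepackage{amsmath,amssymb,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\tp}{{\rm T}}
\newcommand{\Sig}{{\bf \Sigma}}
\newcommand{\bA}{{\bf A}}\newcommand{\bB}{{\bf B}}\newcommand{\bF}{{\bf F}}
\newcommand{\bG}{{\bf G}}\newcommand{\bI}{{\bf I}}\newcommand{\bS}{{\bf S}}
\newcommand{\bV}{{\bf V}}\newcommand{\bX}{{\bf X}}\newcommand{\bZ}{{\bf Z}}
\newcommand{\bb}{{\bf b}}\newcommand{\bv}{{\bf v}}\newcommand{\bx}{{\bf x}}
\newcommand{\cA}{{\cal A}}\newcommand{\hs}{\hat\sigma^2}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}

\begin{document}

\title{A Trace Penalty Improves Probabilistic PCA\\ for Every Gaussian Population}
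\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fit of a $K$-factor model with uniform residual variances to $N$ centered Gaussian samples in dimension $M$. Kao and Van Roy proposed a trace penalty that subtracts a constant from the leading sample eigenvalues, and supported it with experiments and an asymptotic calculation. We prove a finite-sample theorem of James--Stein type. Whenever probabilistic PCA has finite expected out-of-sample log-likelihood, adding an explicit trace penalty to its rank constraint strictly increases that quantity for every positive definite population covariance. The factor model need not be correct, $M$ may exceed $N$, and the rank may be selected by an eigenvalue threshold. For fixed $K$ and proportionally growing $M$ and $N$, we determine the exact penalty level at which this uniform improvement ends. We also prove that the best rotation-equivariant estimator always preserves the order of the sample eigenvalues.
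\end{abstract}

\section{Introduction}

Principal component analysis (PCA) is a standard way to fit a linear factor model. It retains the $K$ largest eigenvalues of the sample covariance matrix and replaces the others by their average, which maximizes the likelihood when residual variances are uniform \citep{Tipping99}. Following \citet{Kao13}, we call this estimate URM, and we judge an estimate by the likelihood it assigns to new data.

\citet{Kao13} introduced an alternative, UTM, which penalizes a trace. Its effect is to lower each large eigenvalue by a common amount and to move the removed variance to the residuals. They argue that this reduces bias at the sample sizes met in practice. Their evidence consists of experiments and of a limit theorem for correctly specified models with finitely many factors of fixed strength. It leaves open whether the correction can be trusted at a given sample size, or when the factors are weak, the number of factors is wrong, or the residuals are unequal or correlated.

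We show that for Gaussian data it can, provided the penalty supplements the rank constraint. Consider $N$ samples in dimension $M$, and let $1\le K<\min\{M,N\}$. Assume $(M-K)(N-K)\ge3$, since otherwise the expected log-likelihood of URM is $-\infty$. Let the amount subtracted be $c$ times the fitted residual variance. Theorem~\ref{thm:dom} states that, for \emph{every} positive definite population covariance, the expected out-of-sample log-likelihood is strictly increasing on
$$0\le c\le \frac{M-K}{N+4K+16}.$$
Since $c=0$ gives URM, probabilistic PCA is inadmissible. The estimate that dominates it uses no more factors and is computed from the same eigendecomposition. The theorem also covers ranks selected by thresholding.

We then ask how large the penalty may be. For fixed $K$ and $M/N\to\rho$, Theorem~\ref{thm:sharp} identifies a critical value $c_*(\rho)$. Below it, the penalty helps for all populations at once when $M$ is large. Above it, the penalty hurts for some correctly specified factor model. The level suggested by \citet{Kao13} is $c=2\rho$, and it is safe up to a critical aspect ratio whose numerical value is about $6.59$. We also show that the rank constraint cannot in general be dropped.

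Our last result concerns the directions that PCA selects. Theorem~\ref{thm:order} shows that, conditionally on the sample eigenvalues, a sample eigenvector with a larger eigenvalue carries at least as much expected population variance, for all $M$, $N$ and Gaussian populations. Thus no rotation-equivariant method can improve on PCA's choice of factors, although its choice of variances can be improved.

The closest theoretical work is asymptotic. \citet{Donoho18} derive optimal eigenvalue corrections for finitely many fixed spikes over white noise. \citet{Ledoit11}, \citet{Ding24} and \citet{Lin24} allow more general spectra, under boundedness or regularity conditions. Shifts of the leading eigenvalues appear in \citet{Yata12} and \citet{Wang17}, and a corrected residual variance in \citet{Passemier17}. Limit theorems of this kind do not settle dominance even in large dimension, because the difference between two estimators can vanish along a sequence of populations. \citet{Sun26} modifies the diagonal of the sample covariance to improve the estimated subspace in sufficiently large samples, which is a different objective.

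Finite-sample dominance has a long history for unrestricted covariance matrices \citep{James61,Stein75,Dey85}; see \citet{Perron97} for the precision matrix, and \citet{Chetelat14} for the use of unbiased risk estimates in a spiked model under a quadratic loss. We rely on the integration by parts of \citet{Stein75} and \citet{Haff79}. For our loss it does not directly supply an unbiased risk estimate, so we use it to construct a bound. \citet{Sheena92} proved order preservation for Stein's loss, which is one special case of Theorem~\ref{thm:order}. \citet{Bartz16} assumed, on heuristic grounds, the ordering relevant to our loss. Our proof of it uses the eigenvector flow of \citet{Bourgade17}.

\section{Problem Formulation}

The columns of $\bX\in\mathbb R^{M\times N}$ are independent samples from ${\cal N}(0,\Sig_*)$. We assume nothing about $\Sig_*$ beyond positive definiteness. The sample covariance $\bS=\bX\bX^\tp/N$ has eigenvalues $s_1\ge\cdots\ge s_M$ and orthonormal eigenvectors $\bb_1,\ldots,\bb_M$. If $M>N$, the basis of its null space is chosen uniformly at random. Write
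$$h_i=\bb_i^\tp\Sig_*\bb_i,\qquad T_k=\sum_{j>k}s_j .$$
The out-of-sample log-likelihood of an estimate $\Sig$ is
$$L(\Sig,\Sig_*)=-\tfrac12\left(M\log(2\pi)+\log\det\Sig+\tr(\Sig^{-1}\Sig_*)\right).$$
For $\Sig=\sum_i d_i\bb_i\bb_i^\tp$ it equals $-\frac12(M\log(2\pi)+\Lambda)$, where
\begin{equation}\label{eq:loss}
\Lambda=\sum_{i=1}^M\left(\log d_i+\frac{h_i}{d_i}\right).
\end{equation}
All expectations are over the training data. Throughout, $1\le K<\min\{M,N\}$.

\section{Learning Algorithms}

\subsection{Constraining the Number of Factors}

Fix constants $\tau_0,\tau_1\ge0$ and select the rank
\begin{equation}\label{eq:rank}
\hat K=\#\{i\le K:\ s_i>\tau_0+\tau_1T_K\}.
\end{equation}
Taking $\tau_0=\tau_1=0$ gives the fixed rank $\hat K=K$. Other choices compare each eigenvalue with a known or estimated noise level, and they include the $PC_p$ criteria of \citet{Bai02}. URM sets $d_i=s_i$ for $i\le\hat K$ and $d_i=T_{\hat K}/(M-\hat K)$ otherwise.

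\subsection{Penalizing the Trace}

UTM maximizes $\log p(\bX|\Sig)-\lambda\tr\bG$ over matrices with $\Sig^{-1}=\nu^{-1}\bI-\bG$ and $\bG\succeq0$. Its eigenvalues are $\max\{s_i-2\lambda/N,\nu\}$, where $\nu$ is such that the trace equals $\tr\bS$ \citep[Theorem 1]{Kao13}.

We add the constraint ${\rm rank}(\bG)\le\hat K$. By von Neumann's trace inequality, the optimal $\bG$ is a combination of $\bb_1\bb_1^\tp,\ldots,\bb_{\hat K}\bb_{\hat K}^\tp$. The remaining problem is concave, and its optimality conditions give the same formula for $i\le\hat K$. To make the penalty free of units, we set $2\lambda/N=c\nu$ with $0\le c<(M-K)/K$. The result is $\Sig_c=\sum_id_i\bb_i\bb_i^\tp$, where
\begin{equation}\label{eq:est}
\nu=\min_{0\le k\le\hat K}\frac{T_k}{M-k(1+c)},\qquad
d_i=\begin{cases}\max\{s_i-c\nu,\ \nu\},& i\le\hat K,\\ \nu,& i>\hat K.\end{cases}
\end{equation}
The formula for $\nu$ solves the trace equation $M\nu=T_{\hat K}+\sum_{i\le\hat K}\min\{s_i,(1+c)\nu\}$. Note that $\Sig_0$ is URM, and that the suggestion $\lambda\simeq M\sigma^2$ of \citet{Kao13}, with $\sigma^2$ the residual variance, corresponds to $c=2M/N$.

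\section{Analysis}

This section states our results. Their proofs are in the appendix.

\subsection{Dominance in Finite Samples}

\begin{theorem}\label{thm:dom}
Let $(M-K)(N-K)\ge3$ and let $\hat K$ be given by (\ref{eq:rank}). For every $\Sig_*\succ0$, the expected log-likelihood $\E L(\Sig_c,\Sig_*)$ is finite and strictly increasing in $c$ on the interval
$$0\le c\le\frac{M-K}{N+4K+16}.$$
In particular, each such $\Sig_c$ with $c>0$ strictly dominates URM.
\end{theorem}

The difficulty is that the derivative of (\ref{eq:loss}) in $c$ involves the unobserved $h_i$, with coefficients of both signs. Integration by parts produces many linear expressions in the $h_i$ whose expectations are observable. We construct one whose coefficients exceed those of the derivative, one by one, for every value of the sample eigenvalues. After that, the only fact needed about the $h_i$ is that they are positive. This explains why the population is unrestricted, and why $K$ may be comparable to $M$ or $N$.

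\subsection{The Largest Safe Penalty}

Fix $\rho\in(0,\infty)$ and put $r_+=(1+\sqrt\rho)^2$. For $r\ge r_+$, define $q(r)\in(1,1+\sqrt\rho]$ and $h(r)$ by
\begin{equation}\label{eq:q}
r=q+\frac{\rho q}{q-1},\qquad h(r)=\frac{r}{q(r)^2}.
\end{equation}
In a large factor model with unit residual variance, $h(r)$ is the population variance along a sample eigenvector with eigenvalue $r$. Estimating this variance by $d$ costs $f_r(d)=\log d+h(r)/d$. Let $d_-(r)$ be the unique $d<h(r)$ with $f_r(d)=f_r(r)$, and define
$$c_*(\rho)=\inf\{r-d_-(r):\ r\ge r_+,\ d_-(r)\ge1\}.$$
Although this definition refers only to white residuals, it governs all populations.

\begin{theorem}\label{thm:sharp}
Fix $K$ and $c>0$, take $\hat K=K$, and let $M\to\infty$ with $M/N\to\rho$.
\begin{enumerate}
\item If $c<c_*(\rho)$, there are $\gamma>0$ and $M_0$ such that, for all $M\ge M_0$ and all $\Sig_*\succ0$,
$$\E L(\Sig_c,\Sig_*)-\E L(\Sig_0,\Sig_*)\ \ge\ \gamma\left(\frac1M+\E\left[\Big(\frac{T_K}{(M-K)s_K}\Big)^2\right]\right).$$
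\item If $c>c_*(\rho)$, there are $\ell_1>\cdots>\ell_K>1$ such that this difference has a negative limit when $\Sig_*$ has eigenvalues $\ell_1,\ldots,\ell_K,1,\ldots,1$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:cstar}
The ratio $c_*(\rho)/\rho$ lies in $(1,4]$, is nonincreasing, and tends to $1$ as $\rho\to\infty$. It exceeds $2$ for $\rho\le4$. There is a finite $\rho_0$ such that it exceeds $2$ for $\rho<\rho_0$ and is less than $2$ for $\rho>\rho_0$.
\end{proposition}

Numerical evaluation gives $\rho_0\approx6.59$. The experiments of \citet{Kao13} have $M/N\le4$, on the safe side of this value. The limit $c_*(\rho)/\rho\to1$ shows that Theorem~\ref{thm:dom} becomes false if its interval is lengthened by any constant factor greater than one.

The rank constraint plays a necessary role. Without it, a single parameter has to remove the noise eigenvalues and also correct the others, and these tasks can conflict.

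\begin{proposition}\label{prop:cap}
Let $M/N\to\rho\in(0,4/9)$, and let $\Sig_*$ have eigenvalues $\ell,1,\ldots,1$ for a sufficiently large constant $\ell$. With probability tending to one, URM with one factor has a higher out-of-sample log-likelihood than unconstrained UTM, simultaneously for all $\lambda$.
\end{proposition}

\subsection{The Choice of Factors}

An estimator is \emph{equivariant} if $\Sig({\bf O}\bS{\bf O}^\tp)={\bf O}\Sig(\bS){\bf O}^\tp$ for all orthogonal $\bf O$. It then has the form $\sum_id_i\bb_i\bb_i^\tp$, where the $d_i$ depend only on $s=(s_1,\ldots,s_M)$. By (\ref{eq:loss}), the best choice for a given $\Sig_*$ is $d_i=\E[h_i|s]$. The $h_i$ themselves need not be ordered, but their conditional means are.

\begin{theorem}\label{thm:order}
For all $M$, $N$ and $\Sig_*\succ0$, and every nondecreasing function $f$, almost surely
$$\E[\bb_1^\tp f(\Sig_*)\bb_1\,|\,s]\ \ge\ \cdots\ \ge\ \E[\bb_M^\tp f(\Sig_*)\bb_M\,|\,s].$$
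\end{theorem}

Taking $f$ to be the identity and applying the rearrangement inequality to (\ref{eq:loss}) gives the following.

\begin{corollary}
For every $\Sig_*\succ0$, the best equivariant estimator has $d_1\ge\cdots\ge d_M$. Sorting the $d_i$ of a positive definite equivariant estimator never lowers $\E[L|s]$. In particular, an equivariant estimator with $K$ factors and uniform residuals loses nothing by taking its factors along $\bb_1,\ldots,\bb_K$.
\end{corollary}

The same argument shows that sorting never increases the expected loss $\|f(\Sig)-f(\Sig_*)\|_{\rm F}^2$, for any monotone $f$.

\section{Conclusion}

Adding a suitable trace penalty to the rank constraint improves PCA for every Gaussian population, whenever $(M-K)(N-K)\ge3$. For a fixed number of factors and proportional dimensions, we found the exact limit on the size of the penalty.

Several questions remain. Our rank rules do not include cross-validation. We allow unequal residual variances in the population but fit uniform ones, so we have not compared the scaled estimator STM of \citet{Kao13} with maximum-likelihood factor analysis. We also do not know the largest safe penalty when $K$ is proportional to $N$, or what holds for non-Gaussian data.

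\appendix

\section{Proofs}

We start with the lemma on which Theorems~\ref{thm:dom} and~\ref{thm:sharp} rest. For $\Sig_*=\bI$, integrating the Wishart eigenvalue density shows that ${\rm Pr}(T_K\le t)$ has exact order $t^{(M-K)(N-K)/2}$ as $t\to0$. Changing $\Sig_*$ changes $T_K$ by a bounded factor. Hence $\E[1/T_K]$ is finite if and only if $(M-K)(N-K)\ge3$, and the same is true of the expected log-likelihood of URM with $K$ factors.

Let $\cal U$ be the open set of data matrices with $s_1>\cdots>s_K>s_{K+1}>0$. For functions $\phi_1,\ldots,\phi_M$ of $s$, put ${\bf\Phi}=\sum_i\phi_i\bb_i\bb_i^\tp$ and
\begin{equation}\label{eq:A}
(\cA\phi)_i=\phi_i+\frac{2s_i}{N}\frac{\partial\phi_i}{\partial s_i}+\frac1N\sum_{j\ne i:\ s_j>0}s_j\,\frac{\phi_i-\phi_j}{s_i-s_j}.
\end{equation}

\begin{lemma}\label{lem:ibp}
Let $(M-K)(N-K)\ge3$. Suppose $\bf\Phi$ is a locally Lipschitz function of $\bX\in\cal U$, and that $\sum_is_i|\phi_i|$ and $T_K\sum_is_i\phi_i^2$ are bounded. If $W$ is integrable and $W\le\sum_ih_i(\cA\phi)_i$ almost surely, then
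$$\E W\le\E\sum_is_i\phi_i.$$
This remains true if $\phi$ has jumps across finitely many disjoint surfaces $\{s_k=\theta\}$, where $k\le K$ and $\theta$ is a nondecreasing piecewise linear function of $(T_k,T_K)$, under the following condition: on crossing into $\{s_k>\theta\}$, $\phi_k$ does not decrease and no $\phi_j$ with $j>k$ increases.
\end{lemma}

\begin{proof}
Write $\bX=\Sig_*^{1/2}\bZ$ with $\bZ$ standard Gaussian, and consider the vector field $\bV(\bZ)=\Sig_*^{1/2}{\bf\Phi}\bX$. Then $\langle\bZ,\bV\rangle=N\sum_is_i\phi_i$. The divergence of $\bV$ is the trace of $\Sig_*{\cal J}$, where $\cal J$ is the derivative of $\bX\mapsto{\bf\Phi}\bX$.

Let $\bv_1,\ldots,\bv_N$ be right singular vectors of $\bX$, and set $s_j=0$ for $j>M$. Differentiating the singular value decomposition, as in \citet{Candes13}, gives almost everywhere
\begin{align*}
{\cal J}[\bb_i\bv_j^\tp]&=\Big(\phi_i+s_j\frac{\phi_i-\phi_j}{s_i-s_j}\Big)\bb_i\bv_j^\tp+(\mbox{a multiple of }\bb_j\bv_i^\tp),\qquad j\ne i,\\
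{\cal J}[\bb_i\bv_i^\tp]&=\Big(\phi_i+2s_i\frac{\partial\phi_i}{\partial s_i}\Big)\bb_i\bv_i^\tp+(\mbox{a combination of }\bb_l\bv_l^\tp,\ l\ne i).
\end{align*}
Here the fraction is omitted when $s_j=0$. Left multiplication by $\Sig_*$ leaves the right factors unchanged, so the last terms do not contribute to the trace. Therefore ${\rm div}\,\bV=N\sum_ih_i(\cA\phi)_i$.

We also have $\langle\bV,\nabla s_i\rangle=2h_is_i\phi_i$. A jump $[\phi]$ across $\{s_k=\theta\}$ thus adds to the distributional divergence a surface measure with the sign of
$$h_ks_k[\phi_k]-\sum_{j>k}h_js_j[\phi_j]\frac{\partial\theta}{\partial s_j}\ \ge\ 0.$$
For any Lipschitz $\chi$ with values in $[0,1]$ and compact support in $\cal U$, Gaussian integration by parts now gives
$$N\,\E[\chi W]\le N\,\E\Big[\chi\sum_is_i\phi_i\Big]+\E\big[|\nabla\chi|\,|\bV|\big].$$
It remains to let $\chi\to1$ while the last term tends to zero. Since $|\bV|\le CT_K^{-1/2}$ is integrable, a cutoff at infinity is harmless. Since $\sqrt{T_K}$ is Lipschitz, a cutoff on $\eta\le\sqrt{T_K}\le2\eta$ contributes $O(\E[T_K^{-1};T_K\le4\eta^2])$, which tends to zero with $\eta$. Once these two cutoffs are fixed, $\bV$ is bounded. The rest of the complement of $\cal U$, where two positive singular values coincide, has codimension two. A cutoff at distance $\eta'$ from it contributes $O(\eta')$.
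\end{proof}

\subsection{Proof of Theorem~\ref{thm:dom}}

Fix $c>0$ in the stated interval, and let $\Lambda(c)$ be the loss (\ref{eq:loss}) of $\Sig_c$.

\paragraph{Step 1: the active factors.}
Put $P_k=M-k(1+c)>0$ and $\nu_k=T_k/P_k$. For $1\le k\le K$,
\begin{equation}\label{eq:nu}
P_k(\nu_{k-1}-\nu_k)=s_k-(1+c)\nu_{k-1},\qquad P_{k-1}(\nu_{k-1}-\nu_k)=s_k-(1+c)\nu_k.
\end{equation}
Let $\theta_k=\max\{(1+c)\nu_k,\ \tau_0+\tau_1T_K\}$. By (\ref{eq:nu}), on $\cal U$ the inequality $s_k\ge\theta_k$ implies $s_{k-1}>\theta_{k-1}$. Hence the sets $\{s_k>\theta_k\}$ are nested and have disjoint boundaries. From now on, $k$ denotes the number of these sets that contain the data. Then $\nu=\nu_k$, and $d_i=s_i-c\nu>\nu$ for $i\le k$, while $d_j=\nu$ for $j>k$. Define
$$T=T_k,\qquad n=\frac{M-k}{c}\ge N+4k+16,\qquad a=\frac{n}{n-k},\qquad \epsilon=\frac{k(n-N)}{n(N-k)}.$$
Thus $T=c(n-k)\nu$ and $a(1+\epsilon)=N/(N-k)$. For $i\le k$ let
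$$x_i=\frac{\nu}{d_i}\le1,\qquad y_i=\frac{\nu}{s_i}\le\frac1{1+c},\qquad t_i=x_i-y_i=cx_iy_i.$$

\paragraph{Step 2: the derivative and the test functions.}
The derivatives of $\nu$ and $c\nu$ in $c$ are $k\nu^2/T$ and $a\nu$. Consequently
\begin{equation}\label{eq:deriv}
\Lambda'(c)=\sum_{i=1}^Mh_iw_i-a\sum_{i\le k}(x_i-1),\qquad
w_i=\begin{cases}ax_i^2/\nu,&i\le k,\\-k/T,&i>k.\end{cases}
\end{equation}
The function $\Lambda$ is Lipschitz in $c$, with $|\Lambda'|\le C(1+1/T_K)$, and $\Lambda(0)$ is integrable. By Fubini's theorem it suffices to show that $\E\Lambda'(c)<0$. Set $g_i=x_i+t_i+\epsilon$ and $J=k(1+\epsilon)+\sum_{l\le k}t_l$, and take
$$\phi_i=\frac{ag_i}{s_i}\quad(i\le k),\qquad\phi_j=-\frac{aJ}{T}\quad(j>k).$$
These functions satisfy the boundedness conditions of Lemma~\ref{lem:ibp}, and $\sum_is_i\phi_i=a\sum_{i\le k}(x_i-1)$. We will show that
\begin{equation}\label{eq:cert}
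(\cA\phi)_i\ge w_i\ \mbox{ for all } i,\ \mbox{ strictly for } i\le k,
\end{equation}
and that the jumps have the required signs. We may then apply the lemma with
$$W=\sum_ih_iw_i+\min\Big\{1,\ \sum_ih_i\big((\cA\phi)_i-w_i\big)\Big\}.$$
Since $k\ge1$ with positive probability, this gives $\E\Lambda'(c)<0$.

If $k=0$, both sides of (\ref{eq:cert}) vanish, so let $k\ge1$. For given $k$, both sides are homogeneous of degree $-1$ in $s$. In the next two steps we therefore evaluate them at $\nu=1$, where $T=c(n-k)$.

\paragraph{Step 3: inequality (\ref{eq:cert}) for $j>k$.}
At most $N$ eigenvalues are nonzero, so $s_l\ge T/N$ for $l\le k$. Hence
$$cx_l=\frac{cy_l}{1-cy_l}\le\frac{Ty_l}{n-k-N}\le\frac{Ty_l}{2}.$$
Since $\nu\,\partial t_l/\partial\nu=t_l+cx_l^2$, we obtain
$$2s_j\frac{\partial\phi_j}{\partial s_j}=\frac{2as_j}{T^2}\Big(k(1+\epsilon)-c\sum_{l\le k}x_l^2\Big)\ge-\frac{as_j}{T}\sum_{l\le k}y_l.$$
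Moreover $s_l/(s_l-s_j)\ge1+s_jy_l$ and $\phi_l-\phi_j\ge a/T$. Substituting these bounds in (\ref{eq:A}) yields
$$N(\cA\phi)_j\ge(N-k)\phi_j+\sum_{l\le k}\phi_l=-\frac{Nk}{T}+a\sum_{l\le k}y_l\Big(g_l-\frac{N-k}{n-k}\,x_l\Big)\ge Nw_j.$$

\paragraph{Step 4: inequality (\ref{eq:cert}) for $i\le k$.}
We drop the subscript $i$ from $x,y,t,g$. Let $v=\min\{1,M/n\}$ and $u=1-v$, and note that $M/n=c+k/n$. By the Cauchy--Schwarz inequality,
$$\frac1T\sum_{j>k}s_j^2\ge\max\Big\{\frac TN,\frac T{M-k}\Big\}\ge\max\Big\{c,1-\frac kn\Big\}=c+u.$$
Jensen's inequality with weights $s_j/T$ then gives
$$\sum_{j>k}\frac{s_j}{s_i-s_j}\ge\frac{T}{s_i-c-u}=\frac{Tx}{1-ux}.$$
We have $\partial g/\partial s_i=y^2-2x^2$, $(g-g_l)/(s_i-s_l)=yy_l-2xx_l$, and $y/x=1-cy$. Using also $J\ge k$, the quantity $\Delta=N((\cA\phi)_i-w_i)/(ax)$ satisfies
\begin{align*}
\Delta\ \ge\ &\big[Ng(1-cy)+Tgy-Nx\big]-\big[(k+1)gy/x\big]+\big[2y^2/x-4x\big]\\
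&+\Big[J+\sum_{l\le k,\,l\ne i}\big((1-cy)y_l-2x_l\big)\Big]+\frac{kux}{1-ux}.
\end{align*}
The first bracket is at least $N\epsilon+(n-k)t$, because $g\ge x$ and $T\ge Nc$. The second is at most $(k+1)(y+cy^2+\epsilon)$. The third equals $-4t-2y-2cy^2$. The fourth equals
$$k(1+\epsilon)+t-\sum_{l\le k,\,l\ne i}(x_l+cyy_l)\ \ge\ 1+k\epsilon+t-(k-1)vy,$$
because $cy_l\le\min\{1,c\}\le v$. Adding up,
$$\Delta\ge1+(N-1)\epsilon+(n-k-3)t-(k+3)(y+cy^2)-(k-1)vy+\frac{kux}{1-ux}.$$
Now use $t\ge cy^2$ and $x\ge y+cy^2$, and keep three terms of the geometric series. This gives $\Delta\ge A-By+Qy^2+ku^3y^3$, where
$$A=1+\frac{k(n-N)}{n},\qquad B=3+(2k-1)v,\qquad Q=c(n-k-6-kv)+k(1-v)^2.$$

We claim that $Q\ge v(n-3k-6)$. If $v<1$, this follows from $cn=vn-k$ and $c\le v$. If $v=1$, it follows from $c\ge1-k/n$. Next, $4k+16\le n-N\le n$ implies
$$A(n-3k-6)\ge n-3k-6+k(n-N-3k-6)\ge n+k^2+7k-6.$$
Finally, $B^2\le9+v(4k^2+8k-5)$. Therefore
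$$4AQ-B^2\ge4vn-9+v(20k-19).$$
If $M\ge3$, then $vn=\min\{M,n\}\ge3$. The right side is then positive, and $\Delta>0$.

If $M=2$, then $k=1$, $N\ge4$ and $v=2/n\le1/12$. Since $u^3y^3\ge u^2y^2-uy/4$, we get
$$\Delta\ge(1+10v)-\tfrac{10}{3}y+(3-11v)y^2.$$
This is positive because $(1+10v)(3-11v)\ge3>25/9$.

\paragraph{Step 5: the jumps.}
At $s_k=\theta_k$, the number of active factors changes from $k-1$ to $k$. Use primes for quantities on the side with $k-1$ factors. Clearly $\phi_k>0\ge\phi_k'$. For $j>k$ we need $aJ/T\ge a'J'/T'$.

By (\ref{eq:nu}), $0\le P_k(\nu'-\nu)\le d_l'$ for $l<k$. Hence
$$\frac{t_l'}{\nu'}-\frac{t_l}{\nu}=\frac{c(\nu'-\nu)}{d_ld_l'}\le\frac{c}{P_k\nu}=\frac1{(n-k)\nu}.$$
Since $T'\ge P_k\nu'$ and $T=P_k\nu$, it follows that $t_l'/T'\le(t_l+1/(n-k))/T$. Also $a'\le a$ and $T'\ge T$. Thus
$$\frac{a'J'}{T'}\le\frac1T\Big(\frac{(k-1)N}{N-k}+a\sum_{l<k}t_l+\frac{n(k-1)}{(n-k)^2}\Big)\le\frac{aJ}{T},$$
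because $n\ge4k$ makes the last fraction in parentheses smaller than one. \hfill\rule{1.5ex}{1.5ex}

\subsection{Proof of Proposition~\ref{prop:cstar}}

With $z=d_-(r)/r$, the equation $f_r(d_-)=f_r(r)$ becomes
\begin{equation}\label{eq:z}
q^2=\frac{1/z-1}{\log(1/z)}.
\end{equation}
So $z$ is a decreasing function of $q$ alone, with $1-z\sim4(q-1)$ as $q\to1$ and $z\to0$ as $q\to\infty$. Since $q(r)$ decreases in $r$, the function $d_-$ is continuous and strictly increasing. It satisfies $d_-(r_+)<h(r_+)=1$, and $r-d_-(r)\to4\rho$ as $r\to\infty$. Also $r-d_-(r)>r-r/q>\rho$. Hence $\rho<c_*\le4\rho$.

By (\ref{eq:q}), $c_*/\rho$ is the infimum of
$$(1-z)\,q\Big(\frac1\rho+\frac1{q-1}\Big)\quad\mbox{subject to}\quad 1<q\le1+\sqrt\rho,\quad zq\Big(1+\frac{\rho}{q-1}\Big)\ge1.$$
As $\rho$ grows, the objective decreases and the feasible set grows. Thus $c_*/\rho$ is nonincreasing. It is strictly decreasing once it is below $4$, since the infimum is then attained. Every $q>1$ is eventually feasible, and $(1-z)q/(q-1)\to1$ as $q\to\infty$, so the limit is $1$.

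It remains to treat $\rho\le4$, where $q\le3$. The logarithmic mean in (\ref{eq:z}) is at most the arithmetic mean, so $z\le1/(2q^2-1)$ and
$$r-d_-(r)\ge\frac{2q(q+1)(q-1+\rho)}{2q^2-1}.$$
The right side exceeds $2\rho$ if and only if $q(q^2-1)>\rho(q^2-q-1)$. This inequality is linear in $\rho$ and holds at $\rho=0$. At $\rho=4$ it reads $(q+1)(q-2)^2+q(3-q)>0$, which is true. Since the limit at $r=\infty$ is $4\rho$, we conclude that $c_*>2\rho$. The existence of $\rho_0$ follows from the monotonicity above. \hfill\rule{1.5ex}{1.5ex}

\subsection{Proof of Theorem~\ref{thm:sharp}}

We use two standard facts about the regime $M/N\to\rho$.
\begin{itemize}
\item[(F1)] If $\Sig_*=\bI$, then $N^{-1}\E\tr\bS^p\to\mu_p$ for each $p\ge1$, where $\mu_p^{1/p}\to r_+$ and $1+\sum_{p\ge1}\mu_pr^{-p}=q(r)$ for $r\ge r_+$ \citep{Marchenko67}.
\item[(F2)] Let $\Sig_*$ have fixed eigenvalues $\ell_1>\cdots>\ell_K>1+\sqrt\rho$, with all others equal to one. In probability, $s_i\to r_i:=\ell_i+\rho\ell_i/(\ell_i-1)$ and $h_i\to\ell_i^2/r_i=h(r_i)$ for $i\le K$, while $s_{K+1}\to r_+$ and the spectral distribution tends to the Marchenko--Pastur law \citep{Baik06,Paul07,Benaych11}. The limit of $h_i$ follows from the eigenvector limits in those papers, as in \citet{Kao13}.
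\end{itemize}

For a general $\Sig_*$ with eigenvalues $\ell_1\ge\cdots\ge\ell_M$, write
$$m=M-K,\quad T=T_K,\quad\hs=\frac Tm,\quad\sigma_*^2=\frac1m\sum_{j>K}\ell_j,\quad H=\sum_{j>K}h_j,$$
and for $i\le K$ put $r_i=s_i/\hs\ge1$. Define
$$Y=1+\frac{\sigma_*^2}{\hs}+\frac HT+\sum_{i\le K}\frac{h_i}{s_i}.$$
Every $O(\cdot)$ and $o(\cdot)$ below is uniform in $\Sig_*$. We take $\Sig_*$ diagonal and write $\bX=\Sig_*^{1/2}\bZ$. Subscripts $1$ and $2$ on matrices, and on a generic vector $\bx$, refer to the first $K$ and the last $m$ coordinates.

\begin{lemma}\label{lem:Y}
$\E Y^2=O(1)$.
\end{lemma}

\begin{proof}
The sum of all but the $K$ largest eigenvalues is superadditive on positive semidefinite matrices. Apply this to $\bX^\tp\bX/N$, splitting the rows of $\bX$ into consecutive blocks of size $K+1$. We get $T\ge\sum_p\ell_{p(K+1)}\xi_p$, where each $\xi_p$ is the smallest eigenvalue of a white sample covariance of dimension $K+1$. Each $\xi_p^{-1}$ is at most a sum of $K+1$ variables distributed as $N/\chi^2_{N-K}$, so its moments of any fixed order are $O(1)$. Since $\sum_p\ell_{p(K+1)}\ge m\sigma_*^2/(K+1)$, Jensen's inequality gives the same for $\sigma_*^2/\hs$.

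Let $\xi$ be the smallest eigenvalue of $\bZ_1\bZ_1^\tp/N$, and let $\bf\Pi$ project on the row space of $\bZ_1$. Put $V=\|\bX_2{\bf\Pi}\|_{\rm F}^2/N$. This is a sum of $\chi^2_K$ variables with weights $\ell_j/N$, $j>K$, so the moments of $V/\sigma_*^2$, like those of $1/\xi$, are $O(1)$. For any vector $\bx$, the identity $\bX_1^\tp\bx_1={\bf\Pi}(\bX^\tp\bx-\bX_2^\tp\bx_2)$ gives
$$\xi\,\bx_1^\tp\Sig_{*1}\bx_1\le2\,\bx^\tp\bS\bx+\frac2N|{\bf\Pi}\bX_2^\tp\bx_2|^2.$$
Consequently $h_i\le\ell_{K+1}+2(s_i+V)/\xi$ and $H\le m\sigma_*^2+2(T+V)/\xi$. Since $s_i\ge\max\{\xi\ell_K,\hs\}$ for $i\le K$, H\"older's inequality finishes the proof.
\end{proof}

The next lemma says that white residuals give the least dispersed sample spectrum.

\begin{lemma}\label{lem:mom}
Fix $R$, $p_0$ and $\eta>0$. Outside an event of probability $O(M^{-2})$, either $r_K>R$ or
$$\frac1N\sum_{j>K}(s_j/\hs)^p\ge(1-\eta)\mu_p\quad\mbox{for all }1\le p\le p_0.$$
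\end{lemma}

\begin{proof}
Scale so that $\sigma_*^2=1$, and let $\bS_2=\bX_2\bX_2^\tp/N$. Fix a small $\eta'>0$. Except with exponentially small probability, $s_K\ge\ell_K/2$ and $\hs\le\tr\bS_2/m\le1+\eta'$. This proves the lemma if $\ell_K>4R$.

Otherwise $\|\Sig_{*2}\|\le4R$, so $\|\bS_2\|=O(1)$ except with exponentially small probability. Interlacing then gives $\sum_{j>K}s_j^p\ge\tr\bS_2^p-O(1)$. The mean of $\tr\bS_2^p=\tr(\bZ_2^\tp\Sig_{*2}\bZ_2/N)^p$ is a convex symmetric function of $\ell_{K+1},\ldots,\ell_M$. It is therefore at least its value at $\Sig_{*2}=\bI$, which is $N(\mu_p+o(1))$. The variance of $\tr\bS_2^p$ is $O(1)$ by the Gaussian Poincar\'e inequality. Chebyshev's inequality gives the claim.
\end{proof}

\paragraph{Step 1: expanding the loss.}
Let $D=\Lambda(c)-\Lambda(0)$, and define
$$e(r)=\max\{r-c,1\},\qquad w(r)=\frac1{e(r)}-\frac1r,\qquad\kappa=\sum_{i\le K}\min\{c,r_i-1\}.$$
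By (\ref{eq:est}), $1\le\nu/\hs\le m/(m-Kc)$, so $d_i/\hs=e(r_i)+O(1/M)$ for $i\le K$. The trace equation gives
$$\tilde\kappa:=m(1-\hs/\nu)=\sum_{i\le K}\min\{c,s_i/\nu-1\}=\kappa+O(1/M).$$
If $r_K\ge c+2$ and $M$ is large, then $\tilde\kappa=\kappa=Kc$ exactly. The last $m$ coordinates contribute $-m\log(1-\tilde\kappa/m)-\tilde\kappa H/T$ to $D$. Hence
\begin{equation}\label{eq:D}
D=\sum_{i\le K}\Big(\frac{h_i}{\hs}w(r_i)-\log\frac{r_i}{e(r_i)}\Big)-\kappa\Big(\frac HT-1\Big)+\frac{K^2c^2}{2m}+O\Big(\frac{Y}{Mr_K}+\frac1{M^2}\Big).
\end{equation}

This already proves part 2. If $c>c_*$, then, as $d_-$ is continuous and strictly increasing, there is an open interval of $r>r_+$ on which $e(r)<d_-(r)$, and so $f_r(e(r))>f_r(r)$. Choose distinct $\ell_i$ whose limits in (F2) lie in this interval. Then $\hs\to1$ and $H/T\to1$, and $D$ has a positive constant limit in probability. Since $|D|=O(Y)$, Lemma~\ref{lem:Y} gives convergence in mean.

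For part 1, let $c<c_*$, so that $c<4\rho$. A small constant $\eta>0$ will be chosen in Step 4, and implied constants may depend on it. Write ${\cal E}=\E[Y/r_K]/M$.

\paragraph{Step 2: the residual term.}
Take $\phi_i=0$ for $i\le K$ and $\phi_j=-\kappa/T$ for $j>K$. Since $\kappa/T$ is nonincreasing in $T$, we have $(\cA\phi)_i\ge\kappa/(Ns_i)$ and $(\cA\phi)_j\ge-(1-K/N)\kappa/T$. Lemma~\ref{lem:ibp} gives
$$\E\Big[\kappa\Big(\frac HT-1\Big)\Big]\ge\frac1N\,\E\Big[\kappa\Big(K\frac HT+\sum_{i\le K}\frac{h_i}{s_i}\Big)\Big].$$
The same argument with $1$ in place of $\kappa$ shows that $\E[H/T]\ge1$.

To bound $h_i/s_i$, let $\tau=m\sigma_*^2/(\eta^2N)$ and $\bA=(\Sig_*+\tau\bI)^{-1/2}\Sig_*^{1/2}$. Then $\|\bA\|\le1$ and $\|\bA\|_{\rm F}^2\le K+\eta^2N$. The inequality $\E\|\bA\bZ\|\le\|\bA\|\sqrt N+\|\bA\|_{\rm F}$ \citep{Gordon85} and Gaussian concentration give $\|\bA\bZ\|\le(1+4\eta)\sqrt N$ with probability $1-o(1)$. On that event $s_i\le(1+4\eta)^2(h_i+\tau)$, so $h_i/s_i\ge1-8\eta-O(Y/r_K)$. Since $\kappa=Kc+O(1/r_K)$, for large $M$ we obtain
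\begin{equation}\label{eq:res}
\E\Big[\kappa\Big(\frac HT-1\Big)\Big]\ge\frac{(2-9\eta)K^2c}{N}-O({\cal E}).
\end{equation}

\paragraph{Step 3: the factor terms.}
For $i\le K$, put
$$z_i=(1+\eta)s_i,\qquad q_i=1+\frac1N\sum_{j>K}\frac{s_j}{z_i-s_j}.$$
Guided by the limiting formula of \citet{Ledoit11}, we take
$$\phi_i=\frac{w(r_i)}{\hs q_i}\quad(i\le K),\qquad\phi_j=-\frac1N\sum_{i\le K}\frac{s_i\phi_i}{q_i(z_i-s_j)}\quad(j>K).$$
Then $\sum_{i=1}^Ms_i\phi_i=\sum_{i\le K}r_iw(r_i)/q_i^2$.

We have $0\le w(r)=O(r^{-2})$, $w'(r)=O(r^{-3})$, and $z_i-s_j\ge\eta s_i$. Thus $\phi_1,\ldots,\phi_K$ are the values at $s_1,\ldots,s_K$ of one function, whose derivative at $s\ge s_K$ is $O(\hs/s^3)$. In $(\cA\phi)_i$, the derivative term and the terms from the other factors are therefore $O(1/(Ns_ir_K))$. The remaining terms add up to at least $q_i\phi_i$. So
$$(\cA\phi)_i\ge\frac{w(r_i)}{\hs}-O\Big(\frac1{Ns_ir_K}\Big),\qquad i\le K.$$

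Now let $j>K$. The divided difference of $1/(z-\cdot)$ at $s_j$ and $s_l$ is $1/((z-s_j)(z-s_l))$. Hence $\phi_j$, together with the terms of (\ref{eq:A}) from indices $l>K$, is at least $-N^{-1}\sum_{i\le K}s_i\phi_i/(z_i-s_j)$. The terms from the factors are at least $N^{-1}\sum_{i\le K}s_i\phi_i/(s_i-s_j)$. These two bounds have a nonnegative sum. Further, applying $s_j\partial/\partial s_j$ to $\log\hs$, $\log q_i$ or $\log(z_i-s_j)$ gives $O(1)$, so $s_j\partial\phi_j/\partial s_j=O(1/(Tr_K))$. Thus $(\cA\phi)_j\ge-O(1/(NTr_K))$, and Lemma~\ref{lem:ibp} yields
\begin{equation}\label{eq:fac}
\E\sum_{i\le K}\frac{h_i}{\hs}w(r_i)\le\E\sum_{i\le K}\frac{r_iw(r_i)}{q_i^2}+O({\cal E}).
\end{equation}

\paragraph{Step 4: comparison with white residuals.}
Define
$$\Gamma(r,q)=\log\frac{r}{e(r)}-\frac{rw(r)}{q^2}.$$
For $r,q\ge1$ this function is continuous, bounded, and nondecreasing in $q$. We claim that, for some $\gamma_0>0$ and outside an event of probability $O(M^{-2})$,
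\begin{equation}\label{eq:Gamma}
\Gamma(r_i,q_i)\ge\gamma_0/r_i^2\quad\mbox{for all }i\le K.
\end{equation}
Fix $\rho'\in(c/4,\rho)$. For small $\eta$ and large $M$, we have $q_i\ge1+T/(Nz_i)\ge1+\rho'/r_i$. A Taylor expansion gives
$$\Gamma(r,1+\rho'/r)=c\,(2\rho'-c/2)\,r^{-2}+O(r^{-3}).$$
This proves (\ref{eq:Gamma}) when $r_i$ exceeds a constant $R>r_+$ that does not depend on $\eta$.

For $r_+\le r\le R$, the assumption $c<c_*$ gives $d_-(r)<e(r)<r$. Hence $\Gamma(r,q(r))=f_r(r)-f_r(e(r))>0$. By compactness, there is $\zeta>0$ such that $\Gamma$ has a positive lower bound on the set
$$r_+-\zeta\le r\le R,\qquad q\ge q(\max\{r,r_+\})-\zeta.$$
If $r_i\le R$, then outside the exceptional event of Lemma~\ref{lem:mom},
$$\frac mN\,r_i^{p_0}\ge(1-\eta)\mu_{p_0},\qquad q_i\ge1+(1-\eta)\sum_{p\le p_0}\frac{\mu_p}{((1+\eta)r_i)^p}.$$
By (F1), these bounds put $(r_i,q_i)$ in that set if we take $p_0$ large and then $\eta$ small. This proves (\ref{eq:Gamma}). We also require $2-9\eta>c/(2\rho)$.

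\paragraph{Step 5: combining the bounds.}
From (\ref{eq:D})--(\ref{eq:Gamma}),
$$\E D\le-\gamma_0\,\E r_K^{-2}-\frac{K^2c}{N}\Big(2-9\eta-\frac{cN}{2m}\Big)+O({\cal E})+O(M^{-2}).$$
By the inequality of arithmetic and geometric means and Lemma~\ref{lem:Y}, the term $O({\cal E})$ is at most $\frac12\gamma_0\E r_K^{-2}+O(M^{-2})$. The expression in parentheses has a positive limit. Since the gain in expected log-likelihood is $-\frac12\E D$, part 1 follows. \hfill\rule{1.5ex}{1.5ex}

\subsection{Proof of Proposition~\ref{prop:cap}}

For $\rho<4/9$ we have $r_+-1>4\rho$. Since $r-d_-(r)\to4\rho$, for large $\ell$ the limit $r$ of $s_1$ satisfies $r-r_++1<d_-(r)$. Passing to subsequences, we may assume that the limits in (F2) and $\tr\bS=M+o(\sqrt M)$ hold almost surely. Every $h_i$ is at least one, and $\sum_i(h_i-1)=\ell-1$. Write
$$\Lambda-M=\sum_i\Big(\log d_i+\frac1{d_i}-1\Big)+\sum_i\frac{h_i-1}{d_i},$$
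in which all terms are nonnegative. For URM, this tends to $f_r(r)-1+\ell-h(r)$.

Suppose that, along a subsequence, some UTM estimate does at least as well. Its first sum is then bounded, so the empirical distribution of $d_i=\max\{s_i-2\lambda/N,\nu\}$ tends to a point mass at one. The Marchenko--Pastur law is supported on a nondegenerate interval ending at $r_+$, so $\liminf2\lambda/N\ge r_+-1$ and $\nu\to1$. It follows that $d_i\to1$ uniformly over $i\ge2$, and that $\limsup d_1<d_-(r)$. Therefore
$$\liminf(\Lambda-M)\ge\liminf f_r(d_1)-1+\ell-h(r)>f_r(r)-1+\ell-h(r),$$
which is a contradiction. \hfill\rule{1.5ex}{1.5ex}

\subsection{Proof of Theorem~\ref{thm:order}}

Give the eigenvectors independent random signs, and let $\bB=[\bb_1\cdots\bb_M]$. When $\Sig_*=\bI$, this matrix is Haar distributed and independent of $s$. Multiplying by the likelihood ratio shows that in general its conditional density with respect to Haar measure is proportional to
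\begin{equation}\label{eq:hciz}
\exp\big(\tfrac12\tr(\bA\bB\diag(s)\bB^\tp)\big),\qquad\bA=-N\Sig_*^{-1}.
\end{equation}
In a suitable basis, $\bA$ and $\bF=f(\Sig_*)$ are both diagonal with nonincreasing entries. We prove that $\E[\bb_i^\tp\bF\bb_i]$ is nonincreasing in $i$ under (\ref{eq:hciz}) for all such pairs and all real $s_1\ge\cdots\ge s_M$. By continuity, it suffices to treat $\bA$ with distinct entries and almost every $s$.

Let ${\bf W}_t$ be a symmetric matrix Brownian motion, with variance $t$ off the diagonal and $2t$ on it. The density of ${\bf Y}=\bA+{\bf W}_1$ is proportional to $\exp(-\frac14\tr({\bf Y}-\bA)^2)$. Hence, given that $\bf Y$ has eigenvalues $s$, its eigenvectors also have the law (\ref{eq:hciz}). We may therefore study the eigenvalues $s_i(t)$ and eigenvectors $\bb_i(t)$ of $\bA+{\bf W}_t$.

These eigenvalues never collide, and the eigenvectors satisfy
$$d\bb_i=\sum_{j\ne i}\frac{d\beta_{ij}}{s_i-s_j}\,\bb_j-\frac12\sum_{j\ne i}\frac{dt}{(s_i-s_j)^2}\,\bb_i,$$
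where the $\beta_{ij}=\beta_{ji}$, $i<j$, are standard Brownian motions, independent of each other and of the eigenvalue path \citep[Section 2]{Bourgade17}. Let $\pi_i(t)$ be the expectation of $\bb_i(t)^\tp\bF\bb_i(t)$ given that path. It\^o's formula gives their moment flow,
$$\pi_i'=\sum_{j\ne i}\omega_{ij}(\pi_j-\pi_i),\qquad\omega_{ij}=(s_i-s_j)^{-2}.$$

We now use the standard differencing argument for monotone Markov chains \citep{Keilson77}. The differences $\delta_i=\pi_i-\pi_{i+1}$ solve a linear system $\delta_i'=\sum_lC_{il}(t)\delta_l$ with continuous coefficients, in which
$$C_{il}=\sum_{j>l}(\omega_{i+1,j}-\omega_{ij})\quad(l>i),\qquad C_{il}=\sum_{j\le l}(\omega_{ij}-\omega_{i+1,j})\quad(l<i).$$
In the first sum $s_j$ is closer to $s_{i+1}$ than to $s_i$, and in the second it is closer to $s_i$. So all off-diagonal coefficients are nonnegative, and the system preserves nonnegativity. Since $\delta_i(0)=\bF_{ii}-\bF_{i+1,i+1}\ge0$, we have $\delta_i(1)\ge0$ for almost every path. Averaging over the paths that end at $s$ proves the theorem. \hfill\rule{1.5ex}{1.5ex}

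\end{document}
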